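# MAP-Convergent Denoising with Nonsmooth and Constrained Priors on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play (PnP) methods solve inverse problems by calling a denoiser where a splitting method would call a proximal map. A recent theorem shows that annealed primal-dual PnP with the exact score approaches the stationary set of the nonconvex Maximum a Posteriori (MAP) objective, provided the prior has a positive density with Lipschitz score on an affine space. This excludes pixel bounds, total-variation terms and curved data manifolds. For such priors, the denoiser and the proximal map can differ by as much as the stepsize, or by much more. We prove that the unmodified algorithm nevertheless converges to the MAP-stationary set. The negative log-prior may be any extended-valued convex function of a smooth map on a $C^2$ manifold, subject to a constraint qualification. For compactly supported priors, no boundedness assumption on the iterates is needed. Under a weak Sard property, we also remove the summability conditions on the schedules and identify the exact threshold for the injected noise. A counterexample shows that the constraint qualification cannot be omitted.

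## 1 Introduction

Recovering a signal from incomplete or noisy measurements requires a model of which signals are plausible. MAP estimation supplies one by adding a negative log-prior to the data-fidelity term. When the prior is accessible only through a denoiser, PnP methods use that denoiser as the prior step of a splitting algorithm (Venkatakrishnan et al., 2013). Score-based models provide a denoiser at every noise level $\sigma$, and it is common to lower $\sigma$ during the iteration.

Anonymous (2026, Theorem 1) identified the limits of one such annealed method. With a stepsize proportional to $\sigma^2$, their primal-dual iteration approaches the stationary set of the MAP objective, even for a nonsmooth and nonconvex data term. They assume bounded iterates and a positive prior density on $\mathbb R^d$ with Lipschitz score, and they extend the result to affine subspaces. The proof rests on the fact that the denoiser then agrees with the proximal map up to $O(\sigma^3)$, which is small compared with the stepsize.

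This agreement fails for the structures that usually motivate image priors. The discrepancy has order $\sigma^2$ for a Laplace prior near its kink and for the uniform law on a circle. It has order $\sigma$ at an endpoint of a uniform law on an interval. The positivity assumption also excludes every compactly supported prior, although these are the priors for which bounded iterates come for free.

### 1.1 Contributions

We analyze the same algorithm without comparing the denoiser to a proximal map.

- **MAP stationarity for singular priors.** We prove almost sure convergence to the MAP-stationary set for priors that may combine kinks, vanishing densities, nonconvex hard constraints, corners and curved lower-dimensional support. The result contains the earlier theorem and its affine extension.
- **Weaker schedules and the exact noise threshold.** If the critical values have empty interior, the conditions $\sum_k\sigma_k^3<\infty$ on the denoising levels and $\sum_k\rho_k^2<\infty$ on the injected noise can both be dropped. The condition on $\rho_k$ that remains is necessary and sufficient over our problem class.
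- **A geometric obstruction.** If the constraint qualification fails at a single point, every cluster point can be nonstationary, even for a uniform prior on a compact semialgebraic set.

## 2 Background and Related Work

### 2.1 Inverse Problems

Let $A:\mathbb R^d\to\mathbb R^m$ be linear, let $h$ be the data term determined by the observation, and let $g$ be the negative log-density of a prior $p_0$. For $\lambda>0$, the MAP objective and its stationary set are

$$F_\lambda=h\circ A+\lambda g,\qquad \mathcal C=\{x:0\in\partial F_\lambda(x)\},\tag{1}$$

where $\partial$ is the limiting subdifferential (Rockafellar & Wets, 1998). By Tweedie's identity (Efron, 2011), the exact score denoiser is the posterior mean

$$D_\sigma(u)=\frac{\int x\,e^{-\|x-u\|^2/(2\sigma^2)}\,p_0(dx)}{\int e^{-\|x-u\|^2/(2\sigma^2)}\,p_0(dx)}.\tag{2}$$

### 2.2 Related Work

**MAP convergence under annealing.** Pesme et al. (2025) and Lagier et al. (2026) obtain MAP convergence for smooth log-concave priors. Park et al. (2026) treat nonconvex objectives, assuming that the smoothed gradients converge locally uniformly. Hurault (2026) allows general compactly supported priors, but anneals to a positive noise level and proves stationarity for the objective at that level. Shrestha & Fu (2026) prove fixed-point convergence. The closest result to ours is that of Anonymous (2026). We use their algorithm, their estimates for the dual variable, and their variance argument for reaching the support.

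**Denoisers as projections.** Kharitenko et al. (2025) and Zhang et al. (2026) use the denoiser to minimize a smooth function over the data manifold. The latter also treat compact convex sets. The prior density does not appear in their target problem. In MAP estimation it does, and it acts at order $\sigma^2$, so an $O(\sigma)$ projection estimate cannot detect it.

**Table 1:** Selected guarantees for annealed denoisers.

| Work | Nonconvex prior | Hard constraints | Curved support | Nonsmooth likelihood | Target |
|---|---|---|---|---|---|
| Lagier et al. (2026) | × | × | × | × | MAP minimizer |
| Hurault (2026) | ✓ | ✓ | ✓ | × | Objective at positive noise |
| Zhang et al. (2026) | ✓ | Convex | ✓ | × | Data term on the support |
| Anonymous (2026) | ✓ | × | × | ✓ | MAP stationarity |
| This work | ✓ | ✓ | ✓ | ✓ | MAP stationarity |

**Tools from stochastic approximation.** Envelope descent is due to Davis & Drusvyatskiy (2019), and Davis et al. (2020) extend it to proximally smooth sets. Our weighted distance is inspired by test functions for reflected diffusions (Lions & Sznitman, 1984; Dupuis & Ishii, 1993). Sard-type hypotheses and exponential summability conditions on the noise are classical (Benaïm, 1999; Duchi & Ruan, 2018). Appleby et al. (2013) characterize convergence of stable differential equations with fading noise by a criterion of the same type as ours.

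## 3 Proposed Approach

We first describe the iteration and the class of priors. We then give the inequality that takes the place of the proximal approximation.

### 3.1 Primal-Dual Iterations with Singular Priors

Fix deterministic $x^0,w^0$ and independent vectors $n^k\sim\mathcal N(0,I_d)$. Algorithm 1 of Anonymous (2026) is

$$\begin{aligned}
z^{k+1}&=\operatorname{prox}_{h/\gamma}(Ax^k+w^k/\gamma),\\
w^{k+1}&=w^k+\gamma(Ax^k-z^{k+1}),\\
x^{k+1}&=D_{\sigma_k}(x^k-\tau_kA^\top w^{k+1}+\rho_kn^k),\qquad \tau_k=\sigma_k^2/\lambda,
\end{aligned}\tag{3}$$

with deterministic $\sigma_k>0$ and $\rho_k\ge0$.

**Assumption 1.** *The set $M\subseteq\mathbb R^d$ is closed and is an embedded $C^2$ submanifold without boundary, possibly $\mathbb R^d$ itself. The prior is the probability measure $p_0=e^{-g}\operatorname{vol}_M$, where $g=G\circ c$ on $M$ and $g=+\infty$ elsewhere. Here $c:\mathbb R^d\to\mathbb R^{d'}$ is $C^2$, and $G:\mathbb R^{d'}\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. At every point $x$ of $S=\{x\in M:c(x)\in\overline{\operatorname{dom}G}\}$, there is a tangent vector $v\in T_xM$ with*

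$$c(x)+c'(x)v\in\operatorname{int}\operatorname{dom}G.\tag{4}$$

**Assumption 2.** *The data term $h$ is real-valued, $h+\frac\beta2\|\cdot\|^2$ is convex for some $\beta\ge0$, and $\gamma>2\beta$.*

Lemma B.1 shows that $S=\operatorname{supp}p_0$. Assumption 1 is a manifold version of strong amenability (Rockafellar & Wets, 1998, Chapter 10).

**Remark 1.** *Assumption 1 covers the following priors.*

1. *$M$ is affine and $g$ is any lower semicontinuous $L$-weakly convex function, with infinite values allowed. In orthonormal coordinates on $M$, take $c(x)=(x,-\frac L2\|x\|^2)$ and $G(x,t)=g(x)+\frac L2\|x\|^2+t$. For (4), let $x+v$ be a relative interior point of $\operatorname{dom}g$. This includes all log-concave densities. It also includes the priors in Theorem 1 and Proposition 4 of Anonymous (2026), for which $G$ is finite.*
2. *$M$ is curved, and $g$ is a finite weakly convex function, such as total variation, plus the indicator of finitely many $C^2$ constraints $f_i\le0$. Append the $f_i$ to $c$. Then (4) asks for a tangent direction that strictly decreases all active constraints.*

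### 3.2 Denoising without a Proximal Approximation

Let $\pi$ be the nearest-point projection onto $M$, and set

$$\delta(\sigma)=\begin{cases}\sigma&\text{if }G\text{ is finite everywhere},\\ \sigma\sqrt{\log(e+1/\sigma)}&\text{otherwise.}\end{cases}\tag{5}$$

Given a vector field $b$, we measure the distance to a comparison point $y$ by

$$\Theta_\delta(x,y)=\big(\tfrac12\|x-y\|^2+\delta\big)\,\omega(x,y),\qquad \omega(x,y)=e^{-\langle b(y),x-y\rangle}.\tag{6}$$

We choose $b$ to point into the support. The large inward displacement that the denoiser produces near a boundary then decreases $\Theta_\delta$.

**Proposition 1.** *Suppose Assumption 1 holds and $K\subseteq S$ is compact. There are a continuous map $b:K\to\mathbb R^d$ and constants $\eta,C_1>0$ such that, for every $\Gamma\ge1$, the following holds with some $C_\Gamma,\sigma_\Gamma>0$.*

*Let $0<\sigma\le\sigma_\Gamma$, $y\in K\cap\operatorname{dom}g$ and $\|u-y\|\le\eta$. Put $\delta=\delta(\sigma)$, $p=\pi(u)$ and $q=\pi(D_\sigma(u))$. If $|m_0|\le\Gamma$ and*

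$$g(y)-g(x)\le m_0+\Gamma\|x-p\|\qquad\text{for all }x\in M\cap B(y,1),\tag{7}$$

*then*

$$\begin{aligned}
&\Theta_\delta(q,y)+\tfrac\delta2\|q-p\|+8\|D_\sigma(u)-q\|^2\\
&\qquad\le\Theta_\delta(p,y)+\|u-p\|^2+\sigma^2\big(\omega(p,y)m_0+C_1\|p-y\|^2+C_\Gamma\delta\big).
\end{aligned}\tag{8}$$

*Proof.* See Appendix B. □

The error $\sigma^2\delta$ in (8) is small compared with the stepsize. The term $\frac\delta2\|q-p\|$ will control the dual variable, which is needed because the score is not uniformly bounded.

Proposition 1 applies near $S$. The next result shows that the iterates get there.

**Proposition 2.** *Suppose Assumptions 1–2 hold, $\sigma_k\to0$, and $\rho_kn^k\to0$ almost surely. Almost surely on the event that $(x^k)$ is bounded:*

1. *If some cluster point lies in $S$, then $\operatorname{dist}(x^k,S)\to0$.*
2. *Some cluster point lies in $S$ if $S$ is convex or if $\limsup_k\rho_k/\sigma_k^2=\infty$.*

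*Proof.* See Appendix C. □

## 4 Theoretical Results

We combine the two propositions to prove MAP stationarity, and then examine which hypotheses are necessary.

### 4.1 MAP Stationarity

Group the iterations into windows by setting

$$T_k=\sum_{i<k}\sigma_i^2,\qquad I_n=\{k:n\le T_k<n+1\},\qquad V_n=\sum_{k\in I_n}\rho_k^2.$$

With the convention $e^{-\varepsilon/0}=0$, our noise condition is

$$\sum_ne^{-\varepsilon/V_n}<\infty\qquad\text{for every }\varepsilon>0.\tag{9}$$

It holds if $\sum_k\rho_k^2<\infty$, because $e^{-\varepsilon/V}\le V/\varepsilon$. It also holds if $\rho_k^2=o(\sigma_k^2/\log T_k)$, because then $V_n=o(1/\log n)$.

**Theorem 1.** *Suppose Assumptions 1–2 hold. Let $(\sigma_k)$ be eventually nonincreasing, with $\sigma_k\to0$ and $\sum_k\sigma_k^2=\infty$. Assume one of the following:*

- *(a) $\sum_k\sigma_k^2\,\delta(\sigma_k)<\infty$ and $\sum_k\rho_k^2<\infty$.*
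- *(b) $F_\lambda(\mathcal C)$ has empty interior and (9) holds.*

*Then, almost surely on the event that $(x^k)$ is bounded and has a cluster point in $S$,*

$$\operatorname{dist}(x^k,\mathcal C)\to0,\qquad F_\lambda\text{ has the same finite value at all cluster points.}\tag{10}$$

*Boundedness is automatic if $S$ is compact. A bounded run almost surely has a cluster point in $S$ if $S$ is convex or if $\limsup_k\rho_k/\sigma_k^2=\infty$.*

*Proof.* See Appendix D. □

For the priors of Anonymous (2026), $\delta(\sigma)=\sigma$, the support is affine, and $F_\lambda$ is continuous on it. Case (a) therefore recovers their Theorem 1 and Proposition 4 under the same schedules, including convergence of $F_\lambda(x^k)$.

**Remark 2.** *The condition on $F_\lambda(\mathcal C)$ in (b) is the weak Sard property. It holds when $F_\lambda$ is convex. It also holds when $F_\lambda$ is definable in an o-minimal structure, since a lower semicontinuous definable function has finitely many critical values (Bolte et al., 2007). This covers semialgebraic $g$ and Gaussian mixtures, combined with the usual quadratic, phase-retrieval or transmission-CT losses.*

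For example, take $\sigma_k=(k+2)^{-a}$ with any $0<a\le\frac12$, and $\rho_k=\sigma_k/\log(k+2)$. Under Assumptions 1–2, if $S$ is compact and $F_\lambda$ is definable, then (10) holds with probability one from every initial state. The earlier theorem admits this pair of schedules only for $a=\frac12$, and admits no such prior.

### 4.2 Sharpness of the Noise and Geometry Conditions

**Theorem 2.** *Let $(\sigma_k)$ be nonincreasing, with $\sigma_k\to0$ and $\sum_k\sigma_k^2=\infty$. Let $\lambda=1$ and $\gamma>0$.*

1. ***Noise threshold.*** *Let $p_0$ be uniform on $[-1,1]$, $A=1$ and $h(z)=z^2/2$. The probability that $\operatorname{dist}(x^k,\mathcal C)\to0$ is one if (9) holds, and zero otherwise.*
2. ***Constraint qualification.*** *Let $p_0$ be uniform on $S=\{x\in\mathbb R^2:|x_2|\le x_1^2\le1\}$. Assumption 1 holds except for (4) at the origin. Take $A=(1,0)$, $h(z)=z$, $\rho_k=0$ and $x^0=(\frac12,0)$. If $\sigma_0$ is small enough, all iterates lie in $S$ and no cluster point is stationary.*
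3. ***Reaching the support.*** *Let $p_0$ be uniform on the unit circle. Take $A=(1,0)$, $h(z)=z^2/2$, $\rho_k=0$, $x^0=0$ and $w^0=0$. Then no cluster point lies in $S$.*

*Proof.* See Appendix E. □

Anonymous (2026) observed a tension between convergence and the choice $\rho_k=\sigma_k$, which matches the noise used in training. Condition (9) says exactly how much noise is compatible with an almost sure guarantee over the class in case (b). For $\sigma_k=(k+2)^{-a}$ with $0<a<\frac12$, every $\rho_k=o(\sigma_k/\sqrt{\log k})$ is admissible, and no positive constant multiple of $\sigma_k/\sqrt{\log k}$ is.

## 5 Conclusions

Annealed primal-dual PnP reaches the MAP-stationary set for priors with kinks, hard constraints and curved support, although its denoising step is then not a small perturbation of a proximal step. Under the weak Sard property, the admissible injected noise is characterized exactly. The results are asymptotic, concern the exact denoiser, and give stationarity rather than global optimality. For unbounded supports, boundedness of the iterates remains a hypothesis.

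## A Notation

Balls $B(x,a)$ are closed, and constants $C$ may change from line to line. We write $\nu_k=\rho_kn^k$, $\delta_k=\delta(\sigma_k)$ and $r_k=Ax^k-z^{k+1}$. The function $\delta$ is increasing and satisfies $\delta(\sigma)\ge\sigma$. Given $u$ and $\sigma$, the random vector $Y$ has the posterior law in (2), so $D_\sigma(u)=\mathbb EY$.

Let $P_x$ be the orthogonal projection onto $T_xM$, and let $P_x^\perp=I-P_x$. We use the following standard facts about $C^2$ submanifolds. Near a compact part of $M$, the map $\pi$ is single-valued and continuous, and $u-\pi(u)$ is normal at $\pi(u)$. For $x$ in that compact part, $x'\in M$ and $v\in T_xM$,

$$\|P_x-P_{x'}\|\le C\|x-x'\|,\quad \|P_x^\perp(x'-x)\|\le C\|x'-x\|^2,\quad \operatorname{dist}(x+v,M)\le C\|v\|^2.\tag{11}$$

For a $C^1$ field $W:\mathbb R^d\to\mathbb R^d$,

$$\operatorname{div}_M(PW)=\operatorname{tr}(PW')+\langle H,W\rangle,\tag{12}$$

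where the mean curvature vector $H$ is normal and locally bounded.

## B Proof of Proposition 1

We first derive uniform geometric estimates from (4). We then localize the posterior and integrate by parts against a suitable vector field.

**Lemma B.1.** *Suppose Assumption 1 holds and $K\subseteq S$ is compact. There are a continuous map $b:K\to\mathbb R^d$ and constants $\eta_0,C>0$ such that:*

1. *$\operatorname{dom}g$ is dense in $S$, and $S=\operatorname{supp}p_0$.*
2. *If $y\in K\cap\operatorname{dom}g$, $x\in M$, $0<s\le\eta_0$ and $\|v\|+\|x-y\|^2\le11s$, then*
$$G\big(c(x)+c'(x)P_x(y-x+v+sb(y))\big)\le g(y)+Cs.$$
3. *If $y\in K$ and $0<a\le\eta_0$, every point of $\operatorname{conv}(S\cap B(y,a))$ is within $Ca^2$ of $S$.*

*Proof.* For $x\in S$, take a $C^1$ curve $x(t)$ in $M$ starting at $x$ with the velocity $v$ from (4). Then

$$c(x(t))=(1-t)c(x)+t\big(c(x)+c'(x)v+o(1)\big)\in\operatorname{int}\operatorname{dom}G$$

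for small $t>0$. Thus $g$ is finite on a relative neighborhood of $x(t)$. Since $S$ is closed and contains $\operatorname{dom}g$, this proves part 1.

A convex function is bounded near each interior point of its domain. Hence (4), continuity, a finite partition of unity on $K$, and convexity give a continuous tangent field $b_0$ and constants $\varepsilon_0>0$, $B_0<\infty$ with

$$G\big(c(y)+c'(y)b_0(y)+\xi\big)\le B_0\qquad(y\in K,\ \|\xi\|\le\varepsilon_0).\tag{13}$$

Set $b=Nb_0$. By (11) and Taylor's theorem, the argument of $G$ in part 2 equals

$$(1-Ns)c(y)+Ns\big(c(y)+c'(y)b_0(y)+\xi\big),\qquad\|\xi\|\le C(N^{-1}+\sqrt s),$$

with $C$ independent of $N$. Choose $N$ large and then $\eta_0$ small. Convexity and (13) bound the value of $G$ by $g(y)+Ns(B_0-g(y))$. Part 2 follows because $g$ is bounded below on $K$.

For part 3, let $\bar x$ be a convex combination of points of $S\cap B(y,a)$, and let $\bar c$ be the same combination of their images under $c$. Then $\bar c\in\overline{\operatorname{dom}G}$ and $c(\bar x)=\bar c+O(a^2)$. Put $s=Na^2$, with $a$ so small that $s\le1$ and $s\|b_0(y)\|\le a$. By (11), the point $\bar x+sb_0(y)$ is within $Ca^2$ of some $x'\in M$, with $C$ independent of $N$. Therefore

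$$c(x')=(1-s)\bar c+s\big(c(y)+c'(y)b_0(y)+\xi\big),\qquad\|\xi\|\le C(N^{-1}+a).$$

For large $N$ and small $a$, (13) gives $x'\in S$. Since $\|x'-\bar x\|=O(a^2)$, part 3 follows. □

**Lemma B.2.** *Fix $a>0$. Uniformly over bounded $u$ with $\operatorname{dist}(u,S)\le a$, as $\sigma\to0$,*

$$\mathbb E\big[(1+\|Y\|^4)\mathbf 1_{\{\|Y-u\|\ge4a\}}\big]=O(e^{-6a^2/\sigma^2}).$$

*Proof.* By compactness, $p_0(B(x,a))$ is bounded away from zero for $x$ in a bounded part of $S$. The denominator in (2) is thus at least a positive multiple of $e^{-2a^2/\sigma^2}$. For small $\sigma$, the unnormalized expectation is at most $C\sup_{s\ge4a}(1+s^4)e^{-s^2/(2\sigma^2)}\le Ce^{-8a^2/\sigma^2}$. □

The next lemma is a one-sided form of the identity of Stein (1981) that remains valid at hard boundaries.

**Lemma B.3.** *Let $X$ be a $C^1$ tangent field on $M$, and let $\chi\ge0$ be $C^1$ with compact support. Suppose $G(c-c'X)\le\psi$ on $M\cap\operatorname{supp}\chi$, where $\psi$ is continuous. Then, with all functions evaluated at $Y$,*

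$$\mathbb E\big[\chi\langle Y-u,X\rangle-\sigma^2\operatorname{div}_M(\chi X)\big]\le\sigma^2\,\mathbb E[\chi(\psi-g)].$$

*Proof.* Let $G_n\uparrow G$ be Moreau envelopes of $G$, which are finite, convex and $C^1$. Put $g_n=G_n\circ c$ and $f_n(x)=e^{-g_n(x)-\|x-u\|^2/(2\sigma^2)}$. The divergence theorem for $\chi f_nX$ gives

$$\int_M\big[\chi\langle x-u,X\rangle-\sigma^2\operatorname{div}_M(\chi X)\big]f_n=-\sigma^2\int_M\chi\langle\nabla G_n(c),c'X\rangle f_n.$$

By convexity, $-\langle\nabla G_n(c),c'X\rangle\le G_n(c-c'X)-g_n\le\psi-g_n$. On compact sets, $g_n\ge g_1$ is uniformly bounded below. Hence $e^{-g_n}$ and $g_ne^{-g_n}$ converge boundedly to $e^{-g}$ and $ge^{-g}$, both read as zero where $g=\infty$. Let $n\to\infty$ and normalize. □

*Proof of Proposition 1.* Take $b=0$ if $G$ is finite everywhere, and take $b$ from Lemma B.1 otherwise. Abbreviate $b=b(y)$, $\Theta=\Theta_\delta(\cdot,y)$ and $\omega=\omega(\cdot,y)$.

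We choose a large constant $\kappa\ge1$, then a small $\eta$, and finally a small $\sigma_\Gamma$. Constants $C$ are independent of $\kappa,\eta,\Gamma$, whereas $C_\Gamma$ may depend on all three. The letter $\theta$ denotes any constant of the form $C(\eta+\kappa^{-1})$.

**The test field.** Let $0\le\chi\le1$ be a smooth cutoff, equal to one on $B(y,5\eta)$ and supported in $B(y,6\eta)\subseteq B(y,1)$. By Lemma B.2, the terms below that contain $1-\chi$ or $\nabla\chi$ have expectation $O(\sigma^3)$. We absorb them into $C_\Gamma\sigma^2\delta$. The same lemma gives $\|D_\sigma(u)-y\|\le6\eta$. Thus $\|q-y\|\le12\eta$, and also $\|p-y\|\le2\eta$. Set

$$Z=Y-q,\qquad j=q-p,\qquad t=\tfrac12\|q-y\|^2+\delta,\qquad s=t+\|Z\|^2,$$

$$e_0=q-y-tb=\nabla\Theta(q)/\omega(q).$$

Let $\hat j=j/\|j\|$, with $\hat j=0$ if $j=0$. All pointwise estimates below are on $M\cap\operatorname{supp}\chi$, where $\|Z\|\le18\eta$. We may assume $\delta\le\eta$ and $\kappa t\le1$. Define

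$$\varphi=\frac{\kappa t\,e^{\|Z\|^2/(16\sigma^2)}}{1+\kappa t\,e^{\|Z\|^2/(16\sigma^2)}},\qquad W=e_0+\delta\hat j+\varphi Z-\|Z\|^2b.$$

Put $\bar\delta=\sigma\sqrt{\log(e+1/\sigma)}$. Since $\sigma\le\kappa t\le1$, we have $\varphi\ge\kappa t/2$ and $1-\varphi\le\sigma^{-1}e^{-\|Z\|^2/(16\sigma^2)}$. When $\|Z\|^2\ge32\bar\delta^2$, the last bound is at most $e^{-\|Z\|^2/(32\sigma^2)}$. Treating this case and its complement separately gives

$$(1-\varphi)\|Z\|^i\le(6\bar\delta)^i,\qquad i=1,2.\tag{14}$$

Since $1\le2\varphi/(\kappa\delta)$, it follows that $\|Z\|^i\le\varphi\,[(18\eta)^i+2(6\bar\delta)^i/(\kappa\delta)]$. For small $\sigma$ we have $\bar\delta^2\le\delta$. Moreover, either $b=0$ or $\delta=\bar\delta$. Consequently,

$$t+\|Z\|^2+\|b\|\|Z\|\le\theta\varphi\le\theta.\tag{15}$$

**The prior term.** We can write

$$-W=y-Y+v+sb,\qquad v=(1-\varphi)Z-\delta\hat j,\tag{16}$$

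and $\|Y-y\|^2\le4s$. If $G$ takes the value $+\infty$, then (14) gives $\|v\|\le7\delta\le7s$, so Lemma B.1(2) applies. If $G$ is finite, it is Lipschitz on bounded sets, and $\|v\|\le\|Z\|+\delta$. In both cases,

$$G\big(c(Y)-c'(Y)P_YW\big)\le g(y)+C(t+\|Z\|).$$

Lemma B.3 with $X=PW$, together with (7), now gives

$$\begin{aligned}
&\mathbb E\,\chi\big[\langle Y-u,P_YW\rangle-\sigma^2\operatorname{div}_M(PW)\big]\\
&\qquad\le\sigma^2\big(m_0+\Gamma\|j\|+Ct+C_\Gamma\delta+(C+\Gamma)\,\mathbb E\chi\|Z\|\big).
\end{aligned}\tag{17}$$

**The divergence.** Equations (11) and (16) imply $\|P_Y^\perp W\|\le Cs$ and $\|W\|^2\le Cs$. Since $\nabla\varphi=\varphi(1-\varphi)Z/(8\sigma^2)$, (12) yields

$$\sigma^2\operatorname{div}_M(PW)\le d\sigma^2\varphi+\tfrac18\varphi\|Z\|^2+C\sigma^2(t+\|Z\|).$$

If $\|Z\|^2\ge24d\sigma^2$, the first term is at most $\varphi\|Z\|^2/24$. Otherwise $\varphi\le e^{3d/2}\kappa t$. Hence

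$$\sigma^2\operatorname{div}_M(PW)\le\tfrac16\varphi\|Z\|^2+C\sigma^2(\kappa t+\|Z\|).\tag{18}$$

**The Gaussian term.** Since $P_p(u-p)=0$, (11) and Young's inequality give

$$\begin{aligned}
\langle Y-u,P_YW\rangle
&=\langle Y-p,W\rangle-\langle P_Y^\perp(Y-p),P_Y^\perp W\rangle-\langle(P_Y-P_p)(u-p),W\rangle\\
&\ge\langle Z+j,W\rangle-Cs(\|Z\|^2+\|j\|^2)-\tfrac12\|u-p\|^2.
\end{aligned}$$

To expand $\langle Z+j,W\rangle$, use

$$\varphi\langle Z+j,Z\rangle\ge\tfrac13\varphi\|Z\|^2-\tfrac38\|j\|^2,\qquad \|Z\|^2|\langle Z+j,b\rangle|\le2\|b\|\|Z\|(\|Z\|^2+\|j\|^2).$$

With (15), we obtain

$$\langle Y-u,P_YW\rangle\ge\langle Z+j,e_0+\delta\hat j\rangle+(\tfrac13-\theta)\varphi\|Z\|^2-(\tfrac38+\theta)\|j\|^2-\tfrac12\|u-p\|^2.\tag{19}$$

Let $Q=\mathbb E[\chi\varphi\|Z\|^2]$. The vector $\mathbb EZ=D_\sigma(u)-q$ is normal at $q$, so $\|\mathbb EZ\|=\|\mathbb EP_q^\perp Z\|\le C\,\mathbb E\|Z\|^2$. Also $\|P_q^\perp(e_0+\delta\hat j)\|\le Ct$. Thus (15) and Lemma B.2 give

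$$|\langle\mathbb EZ,e_0+\delta\hat j\rangle|+\|D_\sigma(u)-q\|^2\le C\,\mathbb E\big[t\|Z\|^2+\|Z\|^4\big]\le\theta Q+C_\Gamma\sigma^3.\tag{20}$$

**Combining the estimates.** Since $\sigma\le t\le\theta\varphi$, Young's inequality gives

$$(C+\Gamma)\sigma^2\|Z\|\le\sigma\|Z\|^2+C_\Gamma\sigma^3\le\theta\varphi\|Z\|^2+C_\Gamma\sigma^3.$$

Substituting (18)–(20) into (17) therefore yields

$$\langle j,e_0\rangle+\delta\|j\|+(\tfrac16-\theta)Q-(\tfrac38+\theta)\|j\|^2\le\tfrac12\|u-p\|^2+\sigma^2(m_0+\Gamma\|j\|+C\kappa t+C_\Gamma\delta).$$

On $B(y,12\eta)$ we have $\nabla^2\Theta/\omega(q)=I+O(\eta)$. Expanding $\Theta(p)$ around $q$ gives

$$\frac{\Theta(q)-\Theta(p)}{\omega(q)}\le\langle j,e_0\rangle-(\tfrac12-\theta)\|j\|^2.$$

Choose $\kappa$ and $\eta$ so that every $\theta$ above is at most $10^{-2}$ and $\omega(q)\in[\frac34,2]$. Combine the last two displays, discard the nonnegative multiple of $\|j\|^2$, and multiply by $\omega(q)$. Using (20) once more,

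$$\begin{aligned}
&\Theta(q)+\tfrac34\delta\|j\|+8\|D_\sigma(u)-q\|^2\\
&\qquad\le\Theta(p)+\|u-p\|^2+\sigma^2\big(\omega(q)m_0+2\Gamma\|j\|+C\kappa t+C_\Gamma\delta\big).
\end{aligned}$$

Finally, $\omega(q)m_0\le\omega(p)m_0+C\Gamma\|j\|$ and $t\le\|p-y\|^2+\|j\|^2+\delta$. The terms on the right that contain $j$ total at most $C_\Gamma\sigma^2\|j\|$, which is at most $\delta\|j\|/4$ for small $\sigma$. This proves (8) with $C_1=C\kappa$, which is independent of $\Gamma$. □

## C Proof of Proposition 2

We need two facts about the dual update. Both are due to Anonymous (2026, Lemmas D.1–D.2), and we include a short proof. Define

$$h_\gamma(a)=\min_z\big\{h(z)+\tfrac\gamma2\|a-z\|^2\big\},\qquad \ell(a,w)=h_\gamma(a+w/\gamma)-\frac{\|w\|^2}{2\gamma}.$$

**Lemma C.1.** *Under Assumption 2, $w^{k+1}\in\partial h(z^{k+1})$. If $\|x^i\|\le R$ for all $i\le k$, then $w^{k+1}$ and $z^{k+1}$ are bounded by a deterministic constant independent of $k$. Moreover, $\nabla\ell$ is Lipschitz, and*

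$$\ell(Ax^k,w^{k+1})-\ell(Ax^k,w^k)\ge c_\gamma\|r_k\|^2,\qquad c_\gamma=\frac{\gamma(\gamma-2\beta)}{2(\gamma-\beta)}>0.\tag{21}$$

*Proof.* The inclusion is the optimality condition for $z^{k+1}$. Let $B$ bound $\partial h(Ax)$ for $\|x\|\le R$. Monotonicity of $\partial h+\beta I$ gives $\langle w^{k+1},r_k\rangle\le B\|r_k\|+\beta\|r_k\|^2$. Hence

$$\|w^{k+1}\|^2-\|w^k\|^2=2\gamma\langle w^{k+1},r_k\rangle-\gamma^2\|r_k\|^2\le\gamma\|r_k\|\big(2B-(\gamma-2\beta)\|r_k\|\big).\tag{22}$$

So either $\|w^{k+1}\|\le\|w^k\|$, or $\|r_k\|\le2B/(\gamma-2\beta)$. In the second case $z^{k+1}$ lies in a fixed ball, on which $\partial h$ is bounded. Induction bounds $w^{k+1}$, and the dual update then bounds $z^{k+1}$.

Put $\beta'=\beta\gamma/(\gamma-\beta)$. Completing the square shows that $h_\gamma(a)+\frac{\beta'}2\|a\|^2$ is a Moreau envelope of the convex function $h+\frac\beta2\|\cdot\|^2$, evaluated at $\gamma a/(\gamma-\beta)$. It is therefore convex with Lipschitz gradient. Since $\nabla h_\gamma(Ax^k+w^k/\gamma)=w^{k+1}$, the $h_\gamma$ term in (21) increases by at least $\langle w^{k+1},r_k\rangle-\frac{\beta'}2\|r_k\|^2$. The identity in (22) gives (21), because $c_\gamma=(\gamma-\beta')/2$. □

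*Proof of Proposition 2.* Write $v^k=x^k-\tau_kA^\top w^{k+1}$ and $u^k=v^k+\nu_k$. On a bounded run, Lemma C.1 gives $u^k-x^k\to0$.

Fix a small $a>0$. For large $k$, the bound $\operatorname{dist}(x^k,S)\le a/2$ implies $\|u^k-y\|\le a$ for some $y\in S$. By Lemma B.2, $x^{k+1}$ is then within $o(1)$ of $\operatorname{conv}(S\cap B(y,5a))$. Lemma B.1(3) gives

$$\operatorname{dist}(x^{k+1},S)\le Ca^2+o(1)\le a/2.$$

A cluster point in $S$ starts this induction at an arbitrarily late index. Since $a$ is arbitrary, part 1 follows.

If $S$ is convex, every posterior mean lies in $S$. For the remaining case, we adapt the argument of Anonymous (2026, Lemma H.1). The expectation $\mathbb Ee^{\|Y-u\|^2/(2\sigma^2)}$ is the reciprocal of the denominator in (2). Bound that denominator below using a fixed ball of positive mass. Jensen's inequality then gives $\mathbb E\|Y-u\|^2\le C(1+\|u\|^2)$ for $\sigma\le1$. Thus $D_\sigma$ has linear growth, uniformly in $\sigma\le1$, and $D_\sigma'=\operatorname{Cov}(Y)/\sigma^2$ has polynomial growth.

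Since $Y\in S$, we have $\operatorname{dist}(D_\sigma(u),S)^2\le\sigma^2\operatorname{div}D_\sigma(u)$. For $\|v\|\le B$, $0<\rho\le1$ and $n\sim\mathcal N(0,I_d)$, Gaussian integration by parts gives

$$\mathbb E\operatorname{dist}(D_\sigma(v+\rho n),S)^2\le\frac{\sigma^2}\rho\,\mathbb E\langle n,D_\sigma(v+\rho n)\rangle\le C_B\frac{\sigma^2}\rho.$$

Apply this conditionally on the past, along a subsequence with $\sigma_k^2/\rho_k\to0$. By Fatou's lemma, almost surely for every integer $B$,

$$\liminf_k\mathbf 1_{\{\|v^k\|\le B\}}\operatorname{dist}(x^{k+1},S)^2=0.$$

On a bounded run $(v^k)$ is bounded, so part 2 follows. □

## D Proof of Theorem 1

We build an envelope of $F_\lambda$ from $\Theta_\delta$ and prove one descent inequality that serves both cases. It shows that the envelope is constant on the cluster set. Comparing two envelope parameters then shows that every cluster point is stationary.

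We begin with the noise. Recall that (9) holds in both cases of the theorem.

**Lemma D.1.** *Assume (9). Let $\zeta_k$ be a measurable function of $n^0,\dots,n^{k-1}$ with $\|\zeta_k\|\le B$ for a constant $B$. Almost surely, $\nu_k\to0$ and*

$$\sup_{l>k}\frac{\big|\sum_{i=k}^{l-1}\langle\zeta_i,\nu_i\rangle\big|+\sum_{i=k}^{l-1}\|\nu_i\|^2}{1+T_l-T_k}\longrightarrow0\qquad(k\to\infty).$$

*If $\sum_k\rho_k^2<\infty$, then $\sum_k\langle\zeta_k,\nu_k\rangle$ and $\sum_k\|\nu_k\|^2$ converge almost surely.*

*Proof.* Windows with $V_n=0$ contribute nothing. In any other window, the exponential maximal inequality bounds by $2e^{-\varepsilon^2/(2B^2V_n)}$ the probability that a partial sum of $\langle\zeta_i,\nu_i\rangle$ exceeds $\varepsilon$ in absolute value. Also,

$$\mathbb E\exp\Big(\sum_{i\in I_n}\frac{\|\nu_i\|^2}{4V_n}\Big)=\prod_{i\in I_n}\Big(1-\frac{\rho_i^2}{2V_n}\Big)^{-d/2}\le e^{d/2},$$

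so $\mathbb P(\sum_{i\in I_n}\|\nu_i\|^2>\varepsilon)\le e^{d/2-\varepsilon/(4V_n)}$. By (9) and Borel–Cantelli, both window quantities tend to zero. The indices $k,\dots,l-1$ meet at most $T_l-T_k+2$ windows, which proves the first assertion. The second follows from $L^2$ martingale convergence and $\sum_k\mathbb E\|\nu_k\|^2<\infty$. □

**A weighted envelope.** Fix an integer $R$ with $S\cap B(0,R)\ne\emptyset$. By Lemma D.1 and Proposition 2, it suffices to treat, for each such $R$, the runs on which

$$\sup_k\|x^k\|\le R,\qquad \operatorname{dist}(x^k,S)\to0,\qquad \nu_k\to0.\tag{23}$$

Apply Proposition 1 to $K=S\cap B(0,R+3)$. For $\mu>0$ and $\delta\ge0$, set

$$E^\mu_\delta(x)=\min_{y\in K}\{F_\lambda(y)+\Theta_\delta(x,y)/\mu\}.$$

The minimum is finite and attained, since $F_\lambda$ is lower semicontinuous and $K$ meets its domain. Put $\hat x^k=\pi(x^k)$ and $d_k=\|x^k-\hat x^k\|$. Let $y^k$ be the lexicographically smallest minimizer for $E^\mu_{\delta_k}(\hat x^k)$, and put $a_k=\|\hat x^k-y^k\|$.

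For every $\eta'>0$ there is a deterministic $\mu_0>0$ such that, under (23),

$$a_k\le\eta'\quad\text{for all large }k,\text{ whenever }\mu\le\mu_0.\tag{24}$$

To see this, use Lemma B.1(1) to choose a finite set $\mathcal N\subseteq K\cap\operatorname{dom}g$ whose $s$-neighborhood covers $S\cap B(0,R+2)$. For large $k$, comparing $y^k$ with the point of $\mathcal N$ nearest to $\hat x^k$ gives

$$a_k^2\le C\mu\big(\max_{\mathcal N}F_\lambda-\min_KF_\lambda\big)+C(s^2+\delta_k).$$

Choose $s$ small and then $\mu_0$ small.

Finally, put $L_k=\ell(A\hat x^k,w^k)$. Lemma C.1 provides a constant $\bar L\ge|L_k|$.

**Lemma D.2.** *For every sufficiently small $\mu>0$, there are constants $\alpha,C_\mu>0$ and a sequence $(\zeta_k)$ as in Lemma D.1 such that*

$$\Phi_k=\mu E^\mu_{\delta_k}(\hat x^k)+8d_k^2+\alpha\sigma_k(\bar L-L_k)$$

*satisfies, under (23) and for all large $k$,*

$$\Phi_{k+1}\le\Phi_k-\tau_ka_k^2+\epsilon_k,\qquad \epsilon_k=\langle\zeta_k,\nu_k\rangle+C_\mu(\sigma_k^2\delta_k+\|\nu_k\|^2).\tag{25}$$

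*Proof.* Drop the index on $\sigma,\tau,\delta,\nu,r,a,y$. Write

$$x=\hat x^k,\quad w=w^{k+1},\quad \Delta=-\tau A^\top w+\nu,\quad u=x^k+\Delta,\quad p=\pi(u),\quad q=\hat x^{k+1},$$

and abbreviate $\Theta=\Theta_\delta(\cdot,y)$ and $\omega=\omega(\cdot,y)$. Constants $C$ do not depend on $\mu$. We write $\mathcal R$ for any quantity bounded by $C_\mu(\sigma^2\delta+\|\nu\|^2)+o(1)d_k^2$. Both $\|\Delta\|^2$ and $\tau d_k\le C\sigma^3+\sigma d_k^2$ are of this type.

**The data step.** We have $\|u-p\|\le\|u-x\|\le d_k+\|\Delta\|$ and $P_x(u-x)=P_x\Delta$. Hence, by (11),

$$p-x=P_x\Delta+(P_x-P_p)(p-u)+P_x^\perp(p-x)=P_x\Delta+O(d_k^2+\|\Delta\|^2).\tag{26}$$

Thus $\|p-x\|^2$ and $\tau\|p-x\|$ are of type $\mathcal R$, and $\|u-p\|^2\le2d_k^2+\mathcal R$.

Since $\|\nabla\Theta(x)\|\le C(a+\delta)$, we can fix $\eta'\le\min\{1,\eta/2\}$ in (24) so small that, for large $k$, $\omega(x),\omega(p)\in[\frac12,2]$ and

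$$\Theta(p)\le\Theta(x)+\langle P_x\nabla\Theta(x),\Delta\rangle+d_k^2+\mathcal R.$$

By (11), $P_x\nabla\Theta(x)=\omega(x)(x-y)+O(a^2+\delta)$. Next use weak convexity at $z^{k+1}$, local Lipschitz continuity of $h$, and $\|z^{k+1}-Ax\|\le\|r\|+Cd_k$. These give

$$\langle w,Ay-Ax\rangle\le h(Ay)-h(Ax)+C(a^2+\|r\|+d_k).$$

Therefore

$$\begin{aligned}
\Theta(p)\le{}&\Theta(x)+\tau\omega(x)\big(h(Ay)-h(Ax)\big)+C\tau(a^2+\|r\|)\\
&+\langle P_x\nabla\Theta(x),\nu\rangle+d_k^2+\mathcal R.
\end{aligned}\tag{27}$$

**The denoising step.** Every $x'\in B(y,1)\cap\operatorname{dom}g$ belongs to $K$. Minimality of $y$ and $\Theta(x)\ge a^2/4$ give

$$\begin{aligned}
\lambda(g(y)-g(x'))&\le h(Ax')-h(Ay)+\frac{\Theta_\delta(x,x')-\Theta(x)}\mu\\
&\le h(Ax)-h(Ay)-\frac{a^2}{4\mu}+C_\mu(\delta+\|x'-x\|).
\end{aligned}$$

So (7) holds with

$$\lambda m_0=h(Ax)-h(Ay)-\frac{a^2}{4\mu}+C_\mu(\delta+\|p-x\|)$$

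and a constant $\Gamma\ge|m_0|$ that depends on $\mu$ but not on $k$. For large $k$ we have $\|u-y\|\le\eta$ and $\sigma\le\sigma_\Gamma$, so Proposition 1 applies. Since $|\omega(p)-\omega(x)|\le C\|p-x\|$,

$$\sigma^2\omega(p)m_0\le\tau\omega(x)\big(h(Ax)-h(Ay)\big)-\frac{\tau a^2}{8\mu}+\mathcal R.$$

Add (8) and (27). The values of $h$ cancel, leaving

$$\begin{aligned}
\Theta(q)+\tfrac\delta2\|q-p\|+8d_{k+1}^2\le{}&\Theta(x)+3d_k^2-\Big(\frac1{8\mu}-C\Big)\tau a^2\\
&+C\tau\|r\|+\langle P_x\nabla\Theta(x),\nu\rangle+\mathcal R.
\end{aligned}\tag{28}$$

Here $C$ is independent of $\mu$ because $C_1$ is independent of $\Gamma$. Take $\mu$ so small that $1/(8\mu)-C\ge1$.

**The dual step.** By (21) and Lipschitz continuity of $\nabla\ell$,

$$\ell(Ax,w)-L_k\ge c_\gamma\|r\|^2-Cd_k\|r\|\ge\tfrac12c_\gamma\|r\|^2-Cd_k^2.$$

With $\xi=A^\top\nabla_1\ell(Ax,w)$, we also have

$$L_{k+1}-\ell(Ax,w)\ge\langle\xi,p-x\rangle-C\|p-x\|^2-C\|q-p\|.$$

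Adding these bounds and using (26) gives, for some constant $C_2>0$,

$$\tfrac12c_\gamma\|r\|^2\le L_{k+1}-L_k-\langle P_x\xi,\nu\rangle+C_2\big(\tau+\|\nu\|^2+d_k^2+\|q-p\|\big).$$

Set $\alpha=1/(2C_2)$. Young's inequality and $\sigma\le\delta$ bound the residual term in (28) by

$$\begin{aligned}
C\tau\|r\|&\le\tfrac12\alpha\sigma c_\gamma\|r\|^2+C\sigma^3\\
&\le\alpha\sigma(L_{k+1}-L_k)-\alpha\sigma\langle P_x\xi,\nu\rangle+\tfrac\delta2\|q-p\|+\mathcal R.
\end{aligned}\tag{29}$$

Since $\sigma_k$ and $\delta_k$ are eventually nonincreasing,

$$\sigma_k(L_{k+1}-L_k)\le\sigma_k(\bar L-L_k)-\sigma_{k+1}(\bar L-L_{k+1}),$$

$$\mu E^\mu_{\delta_{k+1}}(q)-\mu E^\mu_{\delta_k}(x)\le\Theta(q)-\Theta(x).$$

Insert (29) and these two bounds into (28). The terms in $\|q-p\|$ cancel, and $3+o(1)\le8$. This gives (25) with

$$\zeta_k=P_x\big(\nabla\Theta(x)-\alpha\sigma\xi\big).$$

To define $\zeta_k$ on all runs, set it to zero unless $\max_{i\le k}\|x^i\|\le R$ and $x^k$ lies in a fixed neighborhood of $M$ on which $\pi$ is defined. It is then bounded by a constant and is a measurable function of $n^0,\dots,n^{k-1}$. □

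*Proof of Theorem 1.* A posterior mean lies in the closed convex hull of $S$, so the iterates are bounded when $S$ is compact. The assertion about cluster points in $S$ is Proposition 2. It remains to prove (10) almost surely under (23).

Fix a small $\mu$ and write $E^\mu=E^\mu_0$. This function is locally Lipschitz, $E^\mu\le F_\lambda$ on $K$, and

$$\Phi_k-\mu E^\mu(x^k)\to0.$$

In particular, $(\Phi_k)$ is bounded. Define

$$\mathcal Z=\{x\in S\cap B(0,R):F_\lambda(x)=E^\mu(x)\}.$$

This set is compact by lower semicontinuity. If $x\in\mathcal Z$, then $F_\lambda(y)\ge F_\lambda(x)-C\|y-x\|^2/\mu$ for all $y$ near $x$. Hence $\mathcal Z\subseteq\mathcal C$. Moreover,

$$x^{k_i}\to x\ \text{ and }\ a_{k_i}\to0\quad\Longrightarrow\quad x\in\mathcal Z,\tag{30}$$

because then $y^{k_i}\to x$ and $F_\lambda(x)\le\liminf_iF_\lambda(y^{k_i})\le E^\mu(x)$. We claim that, almost surely,

$$(\Phi_k)\text{ converges},\qquad\liminf_ka_k=0.\tag{31}$$

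**Case (a).** By Lemma D.1, $\sum_k\epsilon_k$ converges. By (25), the sequence $\Phi_k+\sum_{i\ge k}\epsilon_i$ is eventually nonincreasing, and it is bounded below. Thus $\Phi_k$ converges and $\sum_k\tau_ka_k^2<\infty$. Since $\sum_k\tau_k=\infty$, (31) follows.

**Case (b).** Lemma D.1 and $\delta_k\to0$ give

$$\sum_{i=k}^{l-1}\epsilon_i\le o(1)(1+T_l-T_k)\qquad\text{as }k\to\infty,\text{ uniformly in }l>k.\tag{32}$$

If $\liminf_ka_k>0$, then (25) and (32) force $\Phi_k\to-\infty$, which is impossible.

Suppose that $\Phi_k$ does not converge. The set $\mu E^\mu(\mathcal Z)\subseteq\mu F_\lambda(\mathcal C)$ is compact with empty interior. It therefore misses a nondegenerate interval $[b_1,b_2]\subset(\liminf_k\Phi_k,\limsup_k\Phi_k)$. By (30), there is $a_*>0$ such that $a_k\ge a_*$ for all large $k$ with $\Phi_k\in[b_1,b_2]$.

There are arbitrarily late indices $k\le l$ with $\Phi_{k-1}<b_1$, $\Phi_l>b_2$, and $\Phi_i\in[b_1,b_2]$ for $k\le i<l$. Summing (25) and using (32),

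$$b_2-b_1\le o(1)(1+T_l-T_k)-\frac{a_*^2}\lambda(T_l-T_k)\le o(1).$$

This contradiction proves (31).

**All cluster points are stationary.** Apply (31) with both $\mu$ and $\mu/2$. Each of $E^\mu$ and $E^{\mu/2}$ is then constant on the cluster set. By (30), some cluster point $x^\star$ lies in $\mathcal Z$. Since $E^\mu\le E^{\mu/2}\le F_\lambda$ on $K$, both constants equal $F_\lambda(x^\star)$.

Let $x$ be any cluster point, and let $y$ attain $E^{\mu/2}(x)$. Then

$$F_\lambda(x^\star)=F_\lambda(y)+\frac{2\Theta_0(x,y)}\mu\ge E^\mu(x)+\frac{\Theta_0(x,y)}\mu=F_\lambda(x^\star)+\frac{\Theta_0(x,y)}\mu.$$

Hence $y=x$ and $F_\lambda(x)=F_\lambda(x^\star)=E^\mu(x)$. So $x\in\mathcal Z\subseteq\mathcal C$. Since the sequence is bounded, (10) follows. □

## E Proof of Theorem 2

**Part 1.** Here $\mathcal C=\{0\}$ and $S$ is compact and convex. If (9) holds, Theorem 1(b) gives $x^k\to0$ almost surely.

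Suppose instead that $\sum_ne^{-\varepsilon/V_n}=\infty$ for some $\varepsilon>0$. The denoiser is increasing, and $D_\sigma(u)-u$ is exponentially small in $\sigma^{-2}$, uniformly for $|u|\le\frac12$. On the event $x^k\to0$, its inputs therefore lie in $[-\frac12,\frac12]$ eventually. By Lemma C.1, there is a deterministic $B$ such that, on this event,

$$|\nu_k-(x^{k+1}-x^k)|\le B\sigma_k^2\qquad\text{for all large }k.$$

Choose an integer $N>B^2/\varepsilon$. Divide $[n,n+1)$ into $N$ equal intervals and partition $I_n$ according to the position of $T_k$. One block $J_n$ satisfies $\sum_{k\in J_n}\rho_k^2\ge V_n/N$. Put $X_n=\sum_{k\in J_n}\nu_k$. Since $\sum_{k\in J_n}\sigma_k^2\le1/N+o(1)$, telescoping shows that $x^k\to0$ implies

$$\limsup_n|X_n|\le B/N<\sqrt{\varepsilon/N}.$$

The $X_n$ are independent centered Gaussians. The standard normal tail at $s\ge0$ is at least $c_0e^{-s^2}$ for an absolute constant $c_0>0$, so

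$$\mathbb P\big(X_n\ge\sqrt{\varepsilon/N}\big)\ge c_0e^{-\varepsilon/V_n}.$$

By the second Borel–Cantelli lemma, these events occur infinitely often almost surely. Thus $\mathbb P(x^k\to0)=0$.

**Part 2.** Take $M=\mathbb R^2$ and $c(x)=(x_2-x_1^2,\,-x_2-x_1^2,\,x_1^2-1)$. Let $G$ be the indicator of the nonpositive orthant plus the normalizing constant. Away from the origin, the active constraint gradients are linearly independent, so (4) holds.

Since $h'=1$, we have $w^{k+1}=1$. By symmetry, $x_2^k=0$ for all $k$. The first coordinate satisfies $x_1^{k+1}=f_{\sigma_k}(x_1^k-\sigma_k^2)$, where $f_\sigma(a)$ is the mean of the density on $[-1,1]$ proportional to

$$\psi_\sigma(s)\,e^{-(s-a)^2/(2\sigma^2)},\qquad \psi_\sigma(s)=\int_{-s^2}^{s^2}e^{-t^2/(2\sigma^2)}\,dt.$$

The function $f_\sigma$ is increasing, since $\sigma^2f_\sigma'$ is a variance. The ratio $\psi_\sigma(\sigma\zeta)/(2\sigma^2)$ is at most $\zeta^2$ and tends to $\zeta^2$ as $\sigma\to0$. By dominated convergence, with $\zeta\sim\mathcal N(1,1)$,

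$$\frac{f_\sigma(\sigma-\sigma^2)}\sigma\longrightarrow\frac{\mathbb E\zeta^3}{\mathbb E\zeta^2}=2.$$

For small $\sigma_0$, the inequality $x_1^k\ge\sigma_k$ therefore implies $x_1^{k+1}\ge\sigma_k\ge\sigma_{k+1}$. By induction, all iterates lie in $[0,1]\times\{0\}\subset S$.

The limiting normal cone of $S$ is $\{0\}\times\mathbb R$ at the origin, is trivial on the open segment, and is $[0,\infty)\times\{0\}$ at $(1,0)$. None of these cones contains $(-1,0)$. Hence no point of the segment is stationary.

**Part 3.** Symmetry gives $D_\sigma(0)=0$, and $\operatorname{prox}_{h/\gamma}(0)=0$. By induction, $w^k=0$ and $x^k=0\notin S$ for every $k$. □
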